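# The Exact Convergence Rate of the Gibbs Sampler for Log-Scale Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-scale shrinkage priors have a parameter $\psi$ that controls how strongly they promote sparsity. We ask how $\psi$ determines the convergence rate of the two-block Gibbs sampler, and find that the answer has a closed form. With $a=1/\psi$, let

$$\rho(a)=\frac{\Gamma(1/2-a/4)^2}{\Gamma(1/2)\,\Gamma(1/2-a/2)}.$$

For any linear regression without a zero predictor, including those with more predictors than observations, we prove that the $L^2$ rate under the log-Laplace prior is exactly $\rho(a)$ for all sufficiently large $\psi$. The spectrum of the sampler is then $[0,\rho(a)]\cup\{1\}$, whatever the design and response. The same holds for normal-gamma and beta prime priors with small shape $a/2$.

For every $0<a<1$, we show that no normal scale mixture with pole index $a$ has a rate below $\rho(a)$. We also exhibit a proper prior that attains this rate in the multiple means problem, for every dimension, data vector and global scale. Together these two results give the exact computational price of Kullback–Leibler super-efficiency.

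## 1 Introduction

Global-local shrinkage priors are a standard tool for sparse regression. Given a response $y\in\mathbb R^n$ and a design $X$ with columns $x_1,\dots,x_p$, the hierarchy is

$$y\mid\beta,\sigma\sim N(X\beta,\sigma^2I),\qquad \beta_j\mid\lambda_j,\tau,\sigma\sim N(0,\lambda_j^2\tau^2\sigma^2),\tag{1}$$

where the local scales $\lambda_j$ are independent and identically distributed. The case $X=I$ is the multiple means problem. Examples include the horseshoe (Carvalho et al., 2010), normal-gamma (Griffin and Brown, 2010) and beta prime (Armagan et al., 2011) priors.

Schmidt and Makalic (2018) organised these priors by the distribution of $\xi_j=\log\lambda_j$. When the density of $\xi_j$ has left tail $e^{\xi/\psi}$ with $\psi>1$, the marginal prior has a pole of order $|\beta_j|^{-1+1/\psi}$. They showed that such a pole divides the leading term of the Kullback–Leibler risk bound at zero by $\psi$. They computed posteriors by Gibbs sampling, but did not study how $\psi$ affects its convergence.

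Much of the theory for such samplers concerns geometric ergodicity. Pal and Khare (2014) established it for a normal-gamma sampler, using negative powers of $|\beta_j|$ as a drift function. Other priors and models are treated by Johndrow et al. (2020), Biswas et al. (2022), Nishimura and Suchard (2023), Hamura (2025), Awadelkarim et al. (2026) and de la Cruz and Humeniy (2026). Ratios of gamma functions occur in this literature as drift coefficients, which lead to upper bounds on the rate.

The closest spectral result is due to Zhang and Khare (2018): the two-block normal-gamma sampler is trace class if and only if the gamma shape exceeds $1/2$. Exact rates are known for Gaussian targets (Roberts and Sahu, 1997) and for conjugate models with polynomial eigenfunctions (Diaconis et al., 2008). We know of no exact rate for a regression sampler under a sparsity promoting prior.

### 1.1 Our Contribution

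In $\xi$ space, a coordinate that is trapped in the pole performs a random walk, and the spectral radius of this walk is $\rho(1/\psi)$. We prove three results relating this number to the full sampler.

1. It is a lower bound on the rate, with no regularity assumption on the distribution of $\lambda_j$ (Theorem 1).
2. It equals the rate for the log-Laplace, normal-gamma and beta prime priors in regression, once the pole is strong enough (Theorem 2).
3. It equals the rate for one explicit family in the multiple means problem, for every $\psi>1$ and all data (Theorem 3).

The equalities hold at fixed $\psi$, with no error term. All proofs are in the Appendix.

## 2 The Gibbs Sampler in $\xi$ Space

We give $(\sigma,\tau)$ a proper prior, independent of the $\lambda_j$, with $\mathbb E\sigma^{-n}<\infty$. This allows known values, and it allows an inverse gamma prior on $\sigma^2$. The two-block sampler alternates exact draws of $(\beta,\sigma,\tau)\mid\xi,y$ and $\xi\mid\beta,\sigma,\tau$.

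Let $u_j=\beta_j/(\sigma\tau)$, and let $\phi_\lambda$ be the $N(0,\lambda^2)$ density. If $\xi_j$ has prior density $f$, the posterior of $(\xi,u)$ is proportional to

$$L(u)\prod_{j=1}^p f(\xi_j)\phi_{\lambda_j}(u_j),\qquad L(u)=\int e^{-\|y/\sigma-\tau Xu\|^2/2}\,H(d\sigma,d\tau).\tag{2}$$

Here the finite measure $H$ is $\sigma^{-n}$ times the prior, scaled so that $L(0)=1$. Given $u$, the $\xi_j$ are independent, and the law of $\xi_j$ depends only on $u_j$.

The Markov operator of the $\xi$ chain is $Kg=\mathbb E[\,\mathbb E[g\mid u]\mid\xi\,]$. It is self-adjoint and positive. Its *convergence rate* $r$ is its norm on centred square-integrable functions. Equivalently (Liu et al., 1994),

$$1-r=\inf_{g,G}\frac{\mathbb E\,(g(\xi)-G(u))^2}{\operatorname{Var}g(\xi)},\tag{3}$$

with all moments taken under the posterior. The largest stationary autocorrelation at lag $t$ is $r^t$.

To see where $\rho$ comes from, take $L\equiv1$ and $f(\xi)\propto e^{a\xi}$ with $0\le a<1$. Throughout, $Z$ is standard normal. One iteration sets $u=\lambda Z$ and then $\lambda'=|u|/\chi_{1-a}$. Thus $\xi$ is a random walk whose step $s$ has density

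$$c_a\,e^{as/2}(\cosh s)^{a/2-1}.\tag{4}$$

When $a=0$ this is the hyperbolic secant density, which is also the horseshoe prior in $\xi$ space. The spectral radius of the walk on $L^2(e^{a\xi}d\xi)$ is

$$\mathbb E e^{-as/2}=\mathbb E|Z|^{-a/2}\;\mathbb E\chi_{1-a}^{a/2}=\frac{\Gamma(1/2-a/4)^2}{\Gamma(1/2)\,\Gamma(1/2-a/2)}=\rho(a).\tag{5}$$

Since the digamma function is increasing, $\rho$ decreases from $1$ to $0$ on $[0,1)$. As $a\to0$, we have $1-\rho(a)\sim\pi^2a^2/32$.

## 3 Discussion and Theoretical Results

### 3.1 A Lower Bound for Every Prior

Define the *pole index* of the prior as $\sup\{s\ge0:\mathbb E\lambda_j^{-s}<\infty\}$.

**Theorem 1.** *Let $\lambda_j$ have any distribution on $(0,\infty)$ with pole index $a<1$. Then $r\ge\rho(a)$ for all $X$ and $y$.*

Adding auxiliary variables to the block containing $\beta$ can only decrease the infimum in (3). The bound therefore also applies to the normal mixture sampler of Schmidt and Makalic (2018) when $\psi$, $\sigma$ and $\tau$ are held fixed.

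### 3.2 The Exact Rate in Regression

Consider prior densities of the form

$$f(\xi)\propto e^{a\xi}q(\xi),\qquad q\text{ nonincreasing},\qquad \exp(-Be^{2\xi})\le q(\xi)\le1.\tag{6}$$

Each of the following families satisfies (6) with a single $B$ for all $a\le1$.

- The symmetric log-Laplace prior with scale $\psi=1/a$ has $q=\min(1,\lambda^{-2a})$.
- The normal-gamma prior, in which $\lambda^2$ has shape $a/2$ and bounded rate $b$, has $q=e^{-b\lambda^2}$.
- The beta prime prior on $\lambda^2$, with shapes $a/2$ and bounded $b$, has $q=(1+\lambda^2)^{-a/2-b}$.

**Theorem 2.** *Suppose that $X$ has no zero column and that $\tau$ is confined to a compact subset of $(0,\infty)$. There is an $a_0>0$, depending only on $X$, $y$, $B$ and the prior of $(\sigma,\tau)$, such that every prior (6) with $0<a\le a_0$ gives*

$$r=\rho(a),\qquad \operatorname{spec}(K)=[0,\rho(a)]\cup\{1\}.$$

There is no rank or coherence condition, and columns may even be repeated. Collinearity and the response affect the threshold $a_0$, but below it they have no effect on the spectrum.

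The difficulty is to exclude eigenvalues between $\rho(a)$ and $1$. A comparison that loses any constant factor cannot do this. We treat functions of one coordinate with a ground state representation (see, for example, Frank and Seiringer, 2008), in which the likelihood becomes a potential of size $O(a)$. This is guided by the principle that a weak one-dimensional potential binds at most one state (Simon, 1976), which here is the stationary distribution. The resulting inequality has a small surplus. We show that this surplus absorbs all the interactions between coordinates.

### 3.3 The Multiple Means Problem

For one family, no threshold is needed. If $\lambda_j^2\sim{\rm Be}(a/2,(1-a)/2)$, then $u_j^2\sim\chi^2_a$. The marginal prior is therefore proportional to $|u_j|^{a-1}e^{-u_j^2/2}$.

**Theorem 3.** *Let $X=I$, let $\sigma$ and $\tau$ be fixed, and let $\lambda_j^2\sim{\rm Be}(a/2,(1-a)/2)$. Then $r=\rho(a)$ for all $0<a<1$ and all $n$, $y$, $\sigma$ and $\tau$.*

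Thus Theorem 1 is sharp at every pole index. The proof uses stochastic monotonicity, a familiar route to sharp rates (Lund and Tweedie, 1996). The data drop out because of a convexity property of negative normal moments.

### 3.4 The Price of Kullback–Leibler Super-efficiency

Let $R_N$ be the Cesàro risk at $\beta=0$ for $N$ observations from $N(\beta,1)$, under the prior $\beta\mid\lambda\sim N(0,\lambda^2)$. That is, $NR_N$ is the Kullback–Leibler divergence from the true joint law to the Bayes marginal. A prior density for $\beta$ that is continuous and positive at zero gives $NR_N\sim\frac12\log N$.

**Corollary 1.** *Let $0<a<1$. If the distribution of $\lambda$ satisfies $\liminf_N 2NR_N/\log N\le a$, then $r\ge\rho(a)$ for all $X$ and $y$. The prior of Theorem 3 has $NR_N=\frac a2\log N+O(1)$, and attains $r=\rho(a)$ in the multiple means problem.*

Dividing the risk at zero by $\psi$ therefore costs a relaxation time $1/(1-r)$ of at least $1/(1-\rho(1/\psi))\sim32\psi^2/\pi^2$. This cost is attained.

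### 3.5 Comparison of Standard Shrinkage Priors

The table evaluates (5).

| $\psi=1/a$ | Normal-gamma shape | $\rho(a)$ | $1/(1-\rho(a))$ |
|---|---|---|---|
| 1.5 | 1/3 | 0.7274 | 3.7 |
| 2 | 1/4 | 0.8744 | 8.0 |
| 4 | 1/8 | 0.9758 | 41 |
| 10 | 1/20 | 0.9966 | 297 |

The horseshoe has pole index $1$, exactly where the lower bound vanishes. Its generalisation, the log-hyperbolic secant prior, has index $1/\psi$. The log-$t$ prior has index $0$, so its sampler has no spectral gap at any scale or degrees of freedom.

Some restriction on $a$ is necessary in Theorem 2. For a normal-gamma prior with fixed $b$, the variables $\xi$ and $u$ remain dependent in the limit $a\uparrow1$. Hence $r$ stays bounded away from zero, while $\rho(a)\to0$.

## 4 Future Work

- The threshold $a_0$ in Theorem 2 is not explicit, and our constants deteriorate with $p$ and $\|y\|$. Theorem 3 suggests that much of this dependence may be avoidable.
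- The log-hyperbolic secant prior does not satisfy (6). For it we have proved only the lower bound.
- Samplers that update $\beta$, $\sigma$ and $\tau$ in separate blocks are not covered, and their exact rates remain open.

## Appendix: Proofs

### Proof of Theorem 1

Fix $\theta\in(a/2,1/2)$. For $0\le t\le\theta$, put $b(t)=\mathbb E|Z|^{-t}/\mathbb E|Z|^{-2t}$. The formula for normal moments gives

$$\mathbb E\,(1-b(t)|Z|^{-t})^2=1-\rho(2t)\le1-\rho(2\theta).$$

We apply (3) to the following functions of the first coordinate:

$$g_N(\xi)=e^{-\theta N\tanh(\xi/N)},\qquad G_N(u)=b\big(t_N(\log|u|)\big)\,g_N(\log|u|),$$

where $t_N(\xi)=-(\log g_N)'(\xi)=\theta\operatorname{sech}^2(\xi/N)$. For each $Z\ne0$,

$$G_N(\lambda Z)/g_N(\xi)-b(t_N(\xi))|Z|^{-t_N(\xi)}\to0$$

uniformly in $\xi$. Both terms are bounded by the square-integrable function $C(|Z|^\theta+|Z|^{-\theta})$.

The posterior of $(\xi_1,u_1)$ is its prior multiplied by a bounded, continuous, positive function of $u_1$. Given $\varepsilon>0$, dominated convergence therefore shows that, for all large $R$ and $N$,

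$$\mathbb E[(g_N-G_N)^2\mid\xi_1=\xi]\le\{1-\rho(2\theta)+\varepsilon\}\,g_N(\xi)^2\qquad(\xi\le-R).$$

For fixed $R$, the contribution of $\xi_1>-R$ to $\mathbb E(g_N-G_N)^2$ is bounded in $N$.

The prior moment $\mathbb E\lambda^{-2\theta}$ is infinite, so Fatou's lemma gives $\mathbb Eg_N^2\to\infty$ under the posterior. Moreover, for every $R$,

$$\mathbb Eg_N\le e^{\theta R}+\{\mathbb P(\xi_1\le-R)\,\mathbb Eg_N^2\}^{1/2}.$$

Hence $\operatorname{Var}g_N\sim\mathbb Eg_N^2$, and (3) yields $r\ge\rho(2\theta)-\varepsilon$. Let $\varepsilon\downarrow0$ and $\theta\downarrow a/2$. $\square$

### Proof of Theorem 2

Constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $X$, $y$, $B$ and the prior of $(\sigma,\tau)$. We assume $a\le1/(8p)$ and decrease $a$ further when needed. Measures are left unnormalised, with $f=ae^{a\xi}q$, and $|\mu|$ denotes total mass. Put

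$$\rho=\rho(a),\qquad \delta=1-\rho\asymp a^2,\qquad V(\xi)=e^{-a\xi/2},\qquad w(\xi)=\min(1,e^{\xi/4}).$$

For a vector argument, $W$ is the sum of $w$ over its coordinates. In this proof a prime denotes evaluation at $\xi'$, and $s=\xi'-\xi$.

For a symmetric kernel $J\ge0$ with marginal $\mu$, define

$$\mathcal E(h,k)=\tfrac12\iint(h-h')(k-k')J,\qquad \|h\|^2=\int h^2\mu,\qquad Q(h,k)=\mathcal E(h,k)-\delta\int hk\,\mu.$$

We abbreviate $\mathcal E(h,h)$ and $Q(h,h)$ to $\mathcal E(h)$ and $Q(h)$. These forms carry the subscript of their kernel. Without a subscript they refer to the full sampler.

**Step 1: the likelihood.** Let $M(\xi)=\mathbb E L(\lambda_1Z_1,\dots,\lambda_pZ_p)$ and $\Sigma=I+\tau^2\sum_j\lambda_j^2x_jx_j^{\rm T}$. Gaussian integration, together with $\Sigma^{-1}\preceq I$ and $L(0)=1$, gives

$$M(\xi)=\int(\det\Sigma)^{-1/2}e^{-y^{\rm T}\Sigma^{-1}y/(2\sigma^2)}\,dH\asymp\det\Big(I+\sum_j\lambda_j^2x_jx_j^{\rm T}\Big)^{-1/2}.\tag{7}$$

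Fix $j$ and write $\eta=(\xi_k)_{k\ne j}$. Let $M_j(t,\eta)$ be the same expectation with $u_j$ held at $t$. It is given by the integral in (7), with the $j$th term removed from $\Sigma$ and $y/\sigma$ replaced by $y/\sigma-\tau tx_j$. It follows that

$$\ell_\eta(t)=\frac{M_j(t,\eta)}{M_j(0,\eta)}\qquad\text{and}\qquad\ell_j(t)=L(te_j)$$

are bounded and Lipschitz, uniformly in $\eta$.

Choose $A\ge1$ larger than these bounds and Lipschitz constants, and larger than the sup-norm Lipschitz constant of $L$. Require also that $1+A^2\ge\exp(\tau^2\|x_k\|^2)$ for all possible $\tau$ and $k$. With $\ell_0(t)=(1-A|t|)_+$, we then have

$$\ell_\eta\ge\ell_0,\qquad \ell_j\ge\ell_0,\qquad L(u)\ge\prod_j\ell_0(u_j).$$

**Step 2: one coordinate.** Let $m(u)=\int\phi_\lambda(u)f(\xi)\,d\xi$. For a $2A$-Lipschitz function $\ell$ with $0\le\ell\le A$, define

$$J_\ell(\xi,\xi')=ff'\int\phi_\lambda(u)\phi_{\lambda'}(u)\frac{\ell(u)}{m(u)}\,du.$$

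Its marginal is $\mu_\ell(\xi)=f(\xi)\,\mathbb E\ell(\lambda Z)$. This kernel is the stationary joint density of two successive states of the scalar sampler with likelihood $\ell$. It is linear in $\ell$.

Let $J_0$ be the restriction of $J_{\ell_0}$ to $(-\infty,0]^2$, and let $\mu_0$ be its marginal. A star denotes the case $q\equiv\ell\equiv1$. By (4) and (5),

$$J_*=c_a\,a\,e^{a(\xi+\xi')/2}(\cosh s)^{a/2-1},\qquad \int(\rho-V'/V)\,J_*\,d\xi'=0.\tag{8}$$

**Lemma 1.** *If $\min(\xi,\xi')\le0$, then*

$$J_\ell\le C\|\ell\|_\infty\,qq'J_*,\qquad |J_\ell-\ell(0)J_*|\le Ce^{\max(\xi,\xi')/4}J_*.$$

*Both bounds also hold for $J_0$, with $\ell=\ell_0$. If $\ell\ge\ell_0$, then in addition $J_\ell\ge c\,qq'J_*$.*

*Proof.* The substitution $z=|u|/\lambda$ gives

$$m(u)=a|u|^{a-1}\int_0^\infty z^{-a}\phi_1(z)\,q(\log(|u|/z))\,dz.$$

Since $1-q\le C\lambda^{1/4}$, we have $0\le1-m/m_*\le C|u|^{1/4}$. Restricting the integral to $z\in[1+\sqrt{|u|},\,2+\sqrt{|u|}]$ gives $m/m_*\ge ce^{-C|u|}$. Therefore

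$$0\le m_*/m-1\le C|u|^{1/4}e^{C|u|}.$$

Now $J_\ell/J_*=qq'\,\mathbb E[(\ell m_*/m)(U)]$, where $U$ is symmetric, $|U|=\varsigma\chi_{2-a}$ and

$$\varsigma=(\lambda^{-2}+\lambda'^{-2})^{-1/2}\le\min(\lambda,\lambda')\le1.$$

This expectation is at most $C\|\ell\|_\infty$ and equals $\ell(0)+O(\varsigma^{1/4})$. It is at least $c$ when $\ell\ge\ell_0$. Passing to $J_0$ only removes points with $\max(\xi,\xi')>0$, which preserves the first two bounds. $\square$

Integrating over $\xi'$ shows that, for $\xi\le0$,

$$\mu_\ell=ae^{a\xi}\{\ell(0)+O(w)\},\qquad \mu_0=ae^{a\xi}\{1+O(w)\},\qquad \mu_0\asymp ae^{a\xi}.\tag{9}$$

Let $\mathcal H$ be the set of bounded functions $h$ that vanish on $(0,\infty)$ and for which $v=h/V$ satisfies $\int_{-1}^0v=0$. Every bounded function on $(-\infty,0]$ is a constant plus a member of $\mathcal H$. Define

$$N(h)^2=a\iint_{\xi,\xi'\le0,\ |s|\le2}(v-v')^2\,d\xi\,d\xi'.$$

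**Lemma 2.** *Let $h\in\mathcal H$ and $N=N(h)$, and let $k$ be bounded.*

*(a) We have $\int h^2w\mu_0\le CN^2$, $\int|h|w\,d\xi\le CN/\sqrt a$ and $\int|h|\mu_0\le CN/a$.*

*(b) We have $Q_0(h)\ge cN^2$.*

*(c) We have*

$$|Q_\ell(h,k)|\le CN\Big\{\|\ell\|_\infty^{1/2}\big(\mathcal E_\ell(k)+a^2\|k\|_\ell^2\big)^{1/2}+a\Big(\int k^2w\mu_0\Big)^{1/2}\Big\}.$$

*(d) The Markov operator $K_0$ of $J_0$ has spectrum in $[0,\rho]$ on centred functions, and*

$$\int k^2w\mu_0\le C\{\mathcal E_0(k)/a+a\|k\|_0^2\}.$$

*Proof.* For $i\in\mathbb Z$, let $v_i$ be the mean of $v$ on $I_i=(-i-1,-i]$. Then $v_i=0$ for $i\le0$, and

$$\sum_i\Big\{\int_{I_i}(v-v_i)^2+(v_{i+1}-v_i)^2\Big\}\le CN^2/a.$$

For $i<l$, Cauchy–Schwarz gives $(v_l-v_i)^2\le(l-i)\sum_{i\le t<l}(v_{t+1}-v_t)^2$. Consequently

$$\int_{I_i}v^2\le C(1+i)\frac{N^2}{a}\quad(i\ge0),\qquad \iint_{\mathbb R^2}(v-v')^2e^{-|s|/2}\le C\frac{N^2}{a}.\tag{10}$$

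Summing the first bound over $i$ proves (a). For its last inequality, use $\sum_{i\ge0} e^{-ai/2}\sqrt{1+i}\le Ca^{-3/2}$.

For $J=J_\ell$ or $J=J_0$, symmetry gives the identity

$$Q_J(h,k)=\tfrac12\iint(v-v')(V'k-Vk')J+\int hk\,\Psi,\qquad \Psi(\xi)=\int(\rho-V'/V)\,J\,d\xi'.\tag{11}$$

By (8), we may replace $J$ by $J-\ell(0)J_*$ in the definition of $\Psi$. We have $|\rho-V'/V|\le Cae^{|s|/8}$ and $J_*\le Cae^{a\xi}e^{-7|s|/8}$. Lemma 1 therefore gives

$$|\Psi|\le Ca\,w\mu_0\quad\text{on }(-\infty,0].\tag{12}$$

For $k=h$ and $J=J_0$, the first term of (11) is $\frac12\iint(v-v')^2VV'J_0\ge cN^2$. The second is $O(aN^2)$ by (12) and (a). This proves (b).

For (c), use

$$|V'k-Vk'|\le C\sqrt{VV'}\,e^{|s|/8}\big(|k-k'|+a|k'|\big).$$

Wherever $v\ne v'$, Lemma 1 gives $VV'e^{|s|/4}J_\ell\le Ca\|\ell\|_\infty e^{-|s|/2}$. Apply Cauchy–Schwarz to both terms of (11), and then use (10), (12) and (a).

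For (d), $K_0$ is positive because $J_0$ is a Gram kernel. Write $k=h+b$ on $(-\infty,0]$, with $h\in\mathcal H$ and $b$ constant. By (b),

$$\mathcal E_0(k)\ge\delta\|h\|_0^2+cN(h)^2.$$

This proves the spectral bound. It also gives $b^2\le C\{\|k\|_0^2+\mathcal E_0(k)/\delta\}$. Combine this with (a) and $\int w\mu_0\le Ca$. $\square$

**Step 3: comparison with product measures.** Define

$$\pi=M\prod_kf(\xi_k),\qquad \pi_0=\prod_k\mu_0(\xi_k),\qquad \bar\mu(\xi)=ae^{a\xi-\xi_+/p},\qquad\bar\pi=\prod_k\bar\mu(\xi_k).$$

For fixed $j$, define also

$$\nu(\eta)=M_j(0,\eta)\prod_{k\ne j}f(\xi_k),\qquad \nu_0(\eta)=\prod_{k\ne j}\mu_0(\xi_k).$$

Thus $\pi=\nu(\eta)\mu_{\ell_\eta}(\xi_j)$ is the unnormalised posterior of $\xi$.

Since no column is zero, (7) gives $\pi\le C\bar\pi$ and $\nu\le C\prod_{k\ne j}\bar\mu(\xi_k)$. Direct integration gives $|\bar\mu|\le C$ and $\int w^{1/2}\bar\mu\le Ca$.

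Because $L\ge\prod\ell_0$, the kernel of the full sampler dominates $J_0^{\otimes p}$. On $(-\infty,0]^p$ we have $M=1+O(W)$ and $\pi\asymp\pi_0$, and elsewhere $W\ge1$. With (9), these facts give

$$0\le\pi-\pi_0\le CW\pi,\qquad |\pi|\asymp|\pi_0|\asymp|\nu|\asymp1.\tag{13}$$

We also need to compare $\ell_\eta$ with $\ell_j$. For $\lambda\le1$, the inequality $(1-x)_+\le e^{-x^2/2}$ for $x\ge0$ and Bernoulli's inequality give

$$\mu_0/f\le\mathbb E\ell_0(\lambda Z)\le(1+A^2\lambda^2)^{-1/2}\le(1+A^2)^{-\lambda^2/2}.$$

Jensen's inequality, applied for each $(\sigma,\tau)$, and the choice of $A$ give

$$M_j(t,\eta)\ge\ell_j(t)\prod_{k\ne j}(1+A^2)^{-\lambda_k^2/2}.$$

Hence $\nu_0\ell_j\le\nu\ell_\eta$, and we may write

$$\nu\,\ell_\eta=\nu_0\,\ell_j+\nu\,d_\eta,\qquad 0\le d_\eta\le\ell_\eta,\qquad \|d_\eta\|_\infty\le CW(\eta).\tag{14}$$

The last bound is immediate if some coordinate of $\eta$ is positive. Otherwise it follows from (9) and $|M_j(t,\eta)-\ell_j(t)|\le A\sum_{k\ne j}\lambda_k$. Taking $t=0$ shows that $\nu_0\le\nu$, so $d_\eta$ is $2A$-Lipschitz.

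The form $\mathcal E(g)$ is the integral of $\operatorname{Var}(g\mid u)$, and the $\xi_k$ are independent given $u$. Therefore, if $h$ depends only on $\xi_j$,

$$Q(h,g)=\int Q_{\ell_\eta}(h,g(\cdot,\eta))\,\nu\,d\eta,\qquad \int\mathcal E_{\ell_\eta}(g(\cdot,\eta))\,\nu\,d\eta\le\mathcal E(g).\tag{15}$$

The inequality holds because its left side is the integral of $\operatorname{Var}(g\mid u,\eta)$.

The next lemma controls large local scales without any rank assumption.

**Lemma 3.** *For bounded $g$,*

$$\int_{\max_j\xi_j>0}g^2\pi\le C\mathcal E(g)+C\int g^2W\pi_0.$$

*Proof.* Let $G=\mathbb E[g\mid u]$ and $D(\xi)=\mathbb E[(g-G)^2\mid\xi]^{1/2}$, so that $\|D\|^2=\mathcal E(g)$. Write $\xi-l$ for the shift of every coordinate by $l$.

By (7) and $\phi_{\lambda/e}\le e\phi_\lambda$, the conditional density of $u$ given $\xi-1$ is at most $C$ times that given $\xi$. The triangle inequality in $L^2$ of the former density gives

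$$|g(\xi)-g(\xi-1)|\le CD(\xi)+D(\xi-1).$$

Let $i=\lceil\max_j\xi_j\rceil\ge1$ and $S=\{-1<\max_j\xi_j\le0\}$. Telescoping gives

$$|g(\xi)|\le C\sum_{l=0}^i(D+|g|1_S)(\xi-l).$$

For $0\le l\le i$, the largest eigenvalue of $\sum_j\lambda_j^2x_jx_j^{\rm T}$ is at least $ce^{2l}$. So (7) gives $M(\xi)\le Ce^{-l}M(\xi-l)$. Since $q$ is nonincreasing, $f(\xi_j)\le e^{al}f(\xi_j-l)$. Therefore $\pi(\xi)\le Ce^{-l/2}\pi(\xi-l)$.

By Minkowski's inequality, the norm of $g$ on $\{\max_j\xi_j>0\}$ is at most $C\sum_{l\ge0} e^{-l/4}(\|D\|+\|g1_S\|)$. Finally, $\pi\le CW\pi_0$ on $S$. $\square$

**Step 4: the upper bound on $r$.** It suffices to prove $\mathcal E(g)\ge\delta\min_b\|g-b\|^2$ for bounded $g$. Apply the Hoeffding decomposition under the normalised product measure $\pi_0$. After subtracting a constant from $g$, we may write

$$g=\sum_jh_j^-(\xi_j)+\tilde g\qquad\text{on }(-\infty,0]^p.$$

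Here $h_j^-\in\mathcal H$, and $\tilde g$ has conditional mean zero under $\pi_0$ given any single coordinate. Put $N_j=N(h_j^-)$.

We extend $h_j^-$ harmonically. For $\xi>0$, run the chain with kernel $J_{\ell_j}$ from $\xi$, and let $h_j^+(\xi)$ be the expected value of $h_j^-$ at its first entry to $(-\infty,0]$. Set $h_j^+=0$ on $(-\infty,0]$.

Since $x_j\ne0$, the function $\ell_j$ is integrable, so $\mu_{\ell_j}\asymp f/\lambda$ for $\xi>0$. By Lemma 1, the transition density from any $\xi>0$ to $\xi'\le0$ is $\asymp e^{\xi'}$. Entry is therefore certain, and the entry point has density at most $Ce^{\xi'}$. By Lemma 2(a), the function $h_j=h_j^-+h_j^+$ satisfies

$$\|h_j^+\|_\infty\le\frac{CN_j}{\sqrt a},\quad \int h_j^2w\bar\mu\le CN_j^2,\quad \int|h_j|w\bar\mu\le C\sqrt a\,N_j,\quad \int|h_j|\bar\mu\le\frac{CN_j}a.\tag{16}$$

Harmonicity gives $\mathcal E_{\ell_j}(h_j,k)=0$ whenever $k$ vanishes on $(-\infty,0]$.

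Now define $\tilde g=g-\sum_jh_j$ on all of $\mathbb R^p$, and put $N_0^2=\mathcal E(\tilde g)$. We estimate four kinds of terms.

*(i) The remainder.* Under $\pi_0$, all Hoeffding components of $\tilde g$ have order at least two. The form $\mathcal E$ dominates that of $K_0^{\otimes p}$, so Lemma 2(d) gives

$$N_0^2\ge(1-\rho^2)\int\tilde g^2\pi_0.$$

Since $0\preceq K_0\preceq I$, the product form also dominates the form that applies $K_0$ to a single coordinate. The second part of Lemma 2(d) then gives $\int\tilde g^2W\pi_0\le CN_0^2/a$. By Lemma 3,

$$\int\tilde g^2W\pi\le CN_0^2/a.\tag{17}$$

From (13) we obtain

$$\delta\|\tilde g\|^2\le\Big(\frac1{1+\rho}+Ca\Big)N_0^2\le\frac23N_0^2,\qquad\text{so}\qquad Q(\tilde g)\ge\frac13N_0^2.\tag{18}$$

Since $\int\tilde g\,\pi_0=0$ and $\int W\pi\le Ca$, (13) and (17) also give $|\int\tilde g\,\pi|\le CN_0$.

*(ii) One coordinate.* We have $J_{\ell_\eta}\ge J_0$. By (9) and $\pi\le C\bar\pi$, the $j$th marginal of $\pi$ is at most $|\nu|\mu_0+Cw\bar\mu$. Hence (15), (16) and Lemma 2(b) give

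$$Q(h_j)\ge|\nu|\,Q_0(h_j^-)-C\delta N_j^2\ge cN_j^2.\tag{19}$$

*(iii) One coordinate against the remainder.* By (14), (15) and linearity in $\ell$,

$$Q(h_j,\tilde g)=Q_{\ell_j}\Big(h_j,\int\tilde g(\cdot,\eta)\,\nu_0\,d\eta\Big)+\int Q_{d_\eta}\big(h_j^-+h_j^+,\tilde g(\cdot,\eta)\big)\,\nu\,d\eta.$$

In the first term, the second argument vanishes on $(-\infty,0]$, so the $\mathcal E$ part is zero. Since $\mu_{\ell_j}\nu_0\le\pi$, what remains has modulus at most $\delta\|h_j^+\|\,\|\tilde g\|\le CaN_jN_0$.

For the term containing $h_j^-$, apply Lemma 2(c) and then Cauchy–Schwarz in $\eta$. Using (15), $d_\eta\le\ell_\eta$ and $\mu_0\le\mu_{\ell_\eta}$, its modulus is at most

$$CN_j\Big\{\Big(\int W\nu\Big)^{1/2}\big(N_0^2+a^2\|\tilde g\|^2\big)^{1/2}+a\Big(\int\tilde g^2W\pi\Big)^{1/2}\Big\}\le C\sqrt a\,N_jN_0.$$

For the term containing $h_j^+$, the density $\nu(\eta)\mu_{d_\eta}(\xi_j)$ is bounded both by $C\bar\pi$ and by $CW(\eta)\,ae^{a\xi_j}\nu(\eta)$. The geometric mean of these two bounds has integral at most $Ca^2$ over $\{\xi_j>0\}$. Thus (16) gives

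$$\int\|h_j^+\|_{d_\eta}^2\,\nu\,d\eta\le CaN_j^2.$$

Since $\mathcal E_{d_\eta}(h_j^+)\le\|h_j^+\|^2_{d_\eta}$, Cauchy–Schwarz bounds this term by $C\sqrt a\,N_j(N_0+\delta\|\tilde g\|)$. Altogether,

$$|Q(h_j,\tilde g)|\le C\sqrt a\,N_jN_0.\tag{20}$$

*(iv) Two different coordinates.* Put $m_j=\int h_j\pi$, so that $|m_j|\le CN_j/a$. For $j\ne k$, conditional independence gives $\mathcal E(h_j,h_k)=0$.

The expression $\int h_jh_k\pi-m_jm_k/|\pi|$ vanishes if $\pi$ is replaced throughout by $\pi_0$. By (13) and (16), this replacement changes $\int h_jh_k\pi$ by $O(N_jN_k/a)$, changes $m_j$ by $O(N_j)$, and changes $|\pi|$ by $O(a)$. Hence

$$\big|Q(h_j,h_k)+\delta m_jm_k/|\pi|\big|\le CaN_jN_k.\tag{21}$$

We also have $\delta\,|m_j\int\tilde g\,\pi|\le CaN_jN_0$. Expanding $g=\sum_jh_j+\tilde g$ and using (18)–(21) gives

$$\mathcal E(g)-\delta\min_b\|g-b\|^2=Q(g)+\frac{\delta}{|\pi|}\Big(\int g\,\pi\Big)^2\ge(c-C\sqrt a)\sum_{j=0}^pN_j^2.$$

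The right side is nonnegative for small $a$. Thus $r\le\rho$, and Theorem 1 gives equality.

**Step 5: the spectrum.** Fix $a$. The operator $K_*$ of the walk (4) on $L^2(e^{a\xi}d\xi)$ is unitarily equivalent to convolution with $c_a(\cosh s)^{a/2-1}$. The Fourier transform of this function is real and continuous, equals $\rho$ at zero and vanishes at infinity. So each $z\in[0,\rho]$ has bounded, compactly supported approximate eigenfunctions $k$.

Fix such a $k$ and let $g_R(\xi)=k(\xi_1+R)$. Then $\|g_R\|^2$ is of order $e^{-aR}$ as $R\to\infty$, and

$$Kg_R(\xi)=\frac1{\mu_{\ell_\eta}(\xi_1)}\int J_{\ell_\eta}(\xi_1,\xi')\,k(\xi'+R)\,d\xi'.$$

For $\xi_1>0$, this is at most a constant times $e^{-R}$, by Lemma 1 and $\mu_{\ell_\eta}\ge cf/\lambda$. For $\xi_1\le0$, translate by $R$. By Lemma 1 and (9), the translated function converges pointwise to $K_*k$ and is bounded by $CK_*|k|$. Dominated convergence gives

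$$\frac{\|(K-z)g_R\|}{\|g_R\|}\to\frac{\|(K_*-z)k\|_*}{\|k\|_*}.$$

Hence $z\in\operatorname{spec}(K)$. Positivity and Step 4 exclude every other point except $1$. $\square$

### Proof of Theorem 3

The operator is a tensor product over coordinates. By Theorem 1, it therefore suffices to prove $r\le\rho(a)$ for $n=1$. Put

$$s=\frac{\lambda^{-2}-1}{1+\tau^2},\qquad b=\sqrt{1+\tau^2}\,u,\qquad z=\frac{\tau y}{\sigma\sqrt{1+\tau^2}}.$$

The prior density of $t=\lambda^{-2}$ is proportional to $t^{-1/2}(t-1)^{-(1+a)/2}$ on $t>1$. The two conditional distributions are therefore

$$b\mid s\sim N\Big(\frac z{1+s},\frac1{1+s}\Big),\qquad s\mid b\sim\chi^2_{1-a}/b^2.$$

Each of $|b|$ and $s$ is stochastically decreasing in the other. Thus $K$ preserves the class of nondecreasing functions of $s$.

For $0<\theta<a/2$, the function $V(s)=s^{\theta/2}$ is square integrable under the posterior. Let $r_\theta=\mathbb E|Z|^{-\theta}\,\mathbb E\chi_{1-a}^\theta$. By (5), $r_\theta\to\rho(a)$ as $\theta\uparrow a/2$, so we may assume $r_\theta<1$. Direct calculation gives

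$$KV=r_\theta\,T^{\theta/2},\qquad T(s)=(1+s)\,F\Big(\frac{z^2}{2(1+s)}\Big),\qquad F(x)=\left(\frac{\mathbb E|Z+\sqrt{2x}|^{-\theta}}{\mathbb E|Z|^{-\theta}}\right)^{2/\theta}.$$

Writing a negative power as a gamma integral shows that

$$F(x)^{\theta/2}\propto\int_0^\infty t^{\theta/2-1}(1+t)^{-1/2}e^{-xt/(1+t)}\,dt.$$

Hence $F$ is log-convex, and so convex. With $x=z^2/(2(1+s))$, it follows that

$$T'(s)=F(x)-xF'(x)\le F(0)=1.$$

This bound holds for every value of the data.

Let $D=T^{\theta/2}-s^{\theta/2}$. Since $T(s)-s$ is nonincreasing, the set $\{D>0\}$ is an initial interval. On this interval,

$$D'=\tfrac\theta2\big(T^{\theta/2-1}T'-s^{\theta/2-1}\big)<0.$$

Stationarity gives $r_\theta\,\mathbb ED=(1-r_\theta)\mathbb EV>0$. Thus $D-\mathbb ED$ changes sign once, from positive to negative, at some point $s_0$. For bounded nondecreasing $h$,

$$\operatorname{Cov}(V,Kh)-r_\theta\operatorname{Cov}(V,h)=r_\theta\,\mathbb E\big[(D-\mathbb ED)(h-h(s_0))\big]\le0.$$

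Iterating gives $\operatorname{Cov}(V,K^th)\le r_\theta^t\operatorname{Cov}(V,h)$ for all integers $t\ge0$.

Suppose in addition that $h$ is smooth and that $h'$ has compact support in $(0,\infty)$. Then $C_hV-h$ is nondecreasing for some constant $C_h>0$. Two nondecreasing functions of $s$ have nonnegative covariance, so

$$\operatorname{Cov}(h,K^th)\le C_h\,r_\theta^t\operatorname{Cov}(V,h).$$

The spectral measure of $h-\mathbb Eh$ is therefore supported on $[0,r_\theta]$. Such functions span a dense subspace of the centred functions, so $r\le r_\theta$. Let $\theta\uparrow a/2$. $\square$

### Proof of Corollary 1

Put $A_N=\mathbb E(1+N\lambda^2)^{-1/2}$. With $Z=\sqrt N\,\bar y$, the ratio of the Bayes marginal to the true density is

$$\mathbb E_\lambda\Big[(1+N\lambda^2)^{-1/2}\exp\Big\{\frac{Z^2N\lambda^2}{2(1+N\lambda^2)}\Big\}\Big]\in\big[A_N,\ A_Ne^{Z^2/2}\big].$$

Hence $|NR_N+\log A_N|\le1/2$.

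If the pole index exceeds $a$, choose $s\in(a,1)$ with $\mathbb E\lambda^{-s}<\infty$. Then $A_N\le N^{-s/2}\,\mathbb E\lambda^{-s}$, which contradicts the hypothesis. So the index is at most $a$, and Theorem 1 with the monotonicity of $\rho$ gives $r\ge\rho(a)$.

For the prior of Theorem 3, the density of $\lambda$ is of order $\lambda^{a-1}$ near zero. Therefore $A_N$ is of order $N^{-a/2}$, which gives the stated risk. $\square$
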